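\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}

\title{Parameterized Compilation Lower Bounds from Multiplication Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Mengel's lower bounds for compiling CNF formulas into decomposable negation normal form (DNNF). They say that, for every $k\ge 2$ and every $n$ large enough in terms of $k$,
\begin{itemize}
\item some CNF formula of size at most $n$ and modular incidence pathwidth $k$ needs DNNFs of size $n^{\Omega(k)}$, and
\item some CNF formula of size at most $n$ and incidence neighborhood diversity $k$ needs DNNFs of size $n^{\Omega(\sqrt{k})}$.
\end{itemize}
Both bounds come from one explicit formula, which states that $y_{ij}=x_ix_j$ for integers written in binary. Its models form a Sidon set, so a classical argument from monotone complexity assigns to each model a wire of its own. No communication complexity, codes, expanders or random choices are needed. In a separate step, which does use a random graph, we improve the second bound to $n^{\Omega(k)}$.
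\end{abstract}

\section{Introduction}

In knowledge compilation, a CNF formula is translated once into a format on which many later queries can be answered quickly. Circuits in decomposable negation normal form (DNNF)~\cite{Darwiche01} include most of the formats used for this purpose, so a lower bound on DNNF size limits many compilers at the same time.

The cost of compiling a formula depends on its incidence graph. For formulas of size $n$, treewidth $k$ guarantees a DNNF of size $2^{O(k)}n$, whereas the guarantee for cliquewidth $k$ is only $n^{O(k)}$~\cite{BovaCMS15}. Mengel~\cite{Mengel16} proved that this gap is real, already for two restrictions of cliquewidth. He showed lower bounds of $n^{\Omega(k)}$ for modular pathwidth $k$ and $n^{\Omega(\sqrt k)}$ for neighborhood diversity~$k$.

His proof imports two theorems. The first turns a DNNF into a cover by balanced rectangles~\cite{BovaCMS16}. The second, proved with random matrices, provides linear codes that have no small such cover~\cite{DurisHJSS04}. The parity checks of these codes are then encoded in CNF, in a different way for each width measure, and the auxiliary variables are projected away.

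This paper replaces all of these steps. Our formula describes the multiplication table of $r$ integers:
\[
 y_{ij}=x_ix_j\qquad (1\le i\le j\le r).
\]
Both of its widths can be read off the definition. Two different tables can be reconstructed from their difference, and this forces a DNNF to have at least as many wires as there are tables. We therefore never have to balance a partition of the variables or estimate the size of a rectangle. The proof is in Sections~\ref{sct:statement} to~\ref{sct:complete}. It starts from the definition of DNNF and uses no outside result.

\paragraph{Related work.}

The wire-counting argument is not new. It goes back to Schnorr's lower bound for monotone arithmetic circuits~\cite{Schnorr76}, which Gashkov extended to Sidon sets; see Gashkov and Sergeev~\cite{GashkovS12}. Our presentation, in particular the use of the sets $C_g$ below, is modeled on Jukna's treatment of circuits of unions and sumsets~\cite{Jukna17}. Links between decomposable circuits and monotone arithmetic circuits are also known, see e.g.~\cite[Theorem~9]{Jukna15}. Our Sidon set is a higher-dimensional form of the parabola underlying the construction of Erd\H{o}s and Tur\'an~\cite{ErdosT41}. From~\cite{Mengel16} we keep the device of writing a constraint on logarithmically many variables with clauses that mention all of them; it was developed further in~\cite{MengelW20}. Our contribution is the observation that binary notation makes these pieces fit together. It is additive, so the Sidon argument works no matter how a DNNF splits the bits of a number.

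One can also obtain Mengel's bounds by grouping the variables of the hard $2$-CNF formulas of~\cite{BovaCMS14} into blocks. This leaves the difficulty in the lower bound of that paper, which needs expanders, matchings across balanced cuts and an estimate on the number of vertex covers. See~\cite{ArenasBLV26} for a recent argument of this type in terms of rectangles. Berkholz and Vinall-Smeeth~\cite{BerkholzV25} use random graphs and rectangles to prove related bounds for circuits whose inputs assign whole values from a large domain rather than single bits.

\section{Preliminaries}

We write $[r]:=\{1,\ldots,r\}$ and take logarithms to base $2$. The \emph{sum} of sets $A,B\subseteq\Z^d$ is $A+B:=\{a+b\mid a\in A,\ b\in B\}$. A set $M\subseteq \Z^d$ is a \emph{Sidon set} if every nonzero vector can be written in at most one way as $p-q$ with $p,q\in M$.

The \emph{size} of a CNF formula is its number of literal occurrences. Its \emph{incidence graph} joins each clause to the variables occurring in it. Vertices $u,v$ of a graph have the same \emph{type} if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$, where $N$ denotes the open neighborhood. The number of types is the \emph{neighborhood diversity}~\cite{Lampis10}. The \emph{modular pathwidth} is the pathwidth of the subgraph obtained by keeping one vertex of each type. As in~\cite{Mengel16}, both measures are applied to a formula through its incidence graph.

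A \emph{DNNF} is a circuit with one output whose input gates are literals or constants and whose other gates are $\lor$- and $\land$-gates. It must be \emph{decomposable}: the subcircuits below different children of an $\land$-gate share no variable. Its \emph{size} is the number of wires. Counting gates instead would cost at most a square root, which does not affect the asymptotic statements.

The variables of our formulas come in \emph{blocks}, and we read each block as a nonnegative integer in binary. If there are $d$ blocks, we thus identify assignments with vectors in $\Z^d$. We call the models of a function \emph{isolated} if no two of them differ in exactly one boolean variable.

\section{Statement of the Results and a Bound for Sidon Sets}\label{sct:statement}

We prove the two theorems of~\cite{Mengel16}. The constants hidden in $\Omega$ are absolute, while the threshold for $n$ depends on $k$.

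\begin{theorem}\label{thm:pw}
Let $k\ge1$ and let $n$ be sufficiently large. Some CNF formula of size at most $n$ and modular pathwidth $k$ has only DNNFs of size $n^{\Omega(k)}$.
\end{theorem}

\begin{theorem}\label{thm:nd}
Let $k\ge2$ and let $n$ be sufficiently large. Some CNF formula of size at most $n$ and neighborhood diversity $k$ has only DNNFs of size $n^{\Omega(\sqrt k)}$.
\end{theorem}

The condition $k\ge 2$ is necessary, since a formula of neighborhood diversity $1$ computes a constant or a literal.

Let $D$ be a DNNF whose models are isolated, and let $M\subseteq\Z^d$ be the set of these models. We first observe that $D$ builds $M$ by unions and sums.

\begin{lemma}\label{lem:sums}
There are sets $S_g\subseteq\Z^d$, one for each gate $g$ of $D$, such that $|S_g|\le1$ for input gates, $\lor$-gates take the union of the sets of their children, $\land$-gates take their sum, and the output gate has the set $M$.
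\end{lemma}
\begin{proof}
Expand each gate by distributivity into a disjunction of terms, that is, of conjunctions of literals. The constant $1$ gives the empty term and $0$ gives no term. By decomposability, no variable occurs twice in a term. A term of the output gate cannot miss a variable, because the models are isolated. So the terms of the output gate spell out exactly the models.

Map a term to the vector of the assignment that sets its positive variables to $1$ and all other variables to $0$. Let $S_g$ be the set of vectors of the terms of $g$. The lemma follows because conjoining terms on disjoint sets of variables adds their vectors.
\end{proof}

Let $C_g:=\{c\in\Z^d\mid c+S_g\subseteq M\}$, and say that a model $p$ \emph{passes through} $g$ if $p\in C_g+S_g$. Every model passes through the output gate, with $c=0$. Moreover:
\begin{itemize}
\item[($\land$)] If $p$ passes through an $\land$-gate $g$, then it passes through every child $h$. Indeed, write $p$ as an element of $C_g$ plus one summand from each child, and let $s\in S_h$ be the summand from $h$. Then $(p-s)+S_h\subseteq C_g+S_g\subseteq M$, so $p-s\in C_h$.
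\item[($\lor$)] If $p$ passes through an $\lor$-gate $g$, then $p\in C_g+S_h$ for some child $h$. It also passes through this child, since $C_g\subseteq C_h$.
\end{itemize}
We can now prove the DNNF version of the bound of Schnorr and Gashkov.

\begin{theorem}\label{thm:sidon}
If the models of a DNNF are isolated and form a Sidon set $M$ with $|M|\ge2$, then the DNNF has at least $|M|$ wires.
\end{theorem}
\begin{proof}
Order the gates so that children precede their parents. Given $p\in M$, let $g$ be the first gate with $|S_g|\ge2$ through which $p$ passes. It exists because the output gate qualifies. Fix distinct $s,s'\in S_g$. Every $c\in C_g$ gives a representation $s-s'=(c+s)-(c+s')$ as a difference of models, so $|C_g|\le1$.

The gate $g$ is not an input gate. It is not an $\land$-gate either, since then some child $h$ would have $|S_h|\ge2$ and would qualify by ($\land$). So $g$ is an $\lor$-gate. For the child $h$ given by ($\lor$), the choice of $g$ implies $|S_h|\le1$. Hence
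\[
 C_g+S_h=\{p\}.
\]
The wire from $h$ to $g$ thus determines $p$, so different models get different wires.
\end{proof}

\section{Accepting Sidon Sets by CNF Formulas}\label{sct:formula}

It remains to find a small formula of small width whose many models form a Sidon set.

\subsection{The multiplication table}

Fix $r,b\ge1$. Take blocks $X_1,\ldots,X_r$ of $b$ variables each and, for $1\le i\le j\le r$, a block $Y_{ij}=Y_{ji}$ of $2b$ variables. Denote their values by $x_i$ and $y_{ij}$. We express the equation
\[
 y_{ij}=x_ix_j
\]
by a set $R_{ij}$ of clauses: for each assignment to $X_i\cup X_j\cup Y_{ij}$ that violates it, take the clause on all these variables that forbids this assignment. Let $F_{r,b}$ be the conjunction of all $R_{ij}$. Each $R_{ij}$ has at most $2^{4b}$ clauses of at most $4b$ literals.

\begin{claim}
The formula $F_{r,b}$ has $2^{rb}$ models. They are isolated and form a Sidon set.
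\end{claim}
\begin{proof}
Every choice of $x_1,\ldots,x_r$ extends to exactly one model. Flipping a bit of $Y_{ij}$ in a model violates $y_{ij}=x_ix_j$, and flipping a bit of $X_i$ violates $y_{ii}=x_i^2$.

Let $p\ne q$ be models with $X$-parts $u,v\in\Z^r$. The difference $p-q$ consists of the vector $\delta:=u-v\neq0$ and the numbers
\[
 u_iu_j-v_iv_j=\delta_iu_j+\delta_jv_i.
\]
Pick $i$ with $\delta_i\ne0$. The number for $j=i$ determines $u_i+v_i$, and hence $v_i$ since we know $u_i-v_i$. Once $v_i$ is known, the displayed numbers determine every $u_j$. So $p-q$ determines $u$, and with it $p$ and $q$.
\end{proof}

\subsection{Bounding both width measures}

The sets $X_i$, $Y_{ij}$ and $R_{ij}$ partition the vertices of the incidence graph into $r+r(r+1)$ groups. Vertices in one group have the same neighbors, so there are at most $r^2+2r$ types.

Now keep one vertex from each group and name it after the group. The neighbors of $R_{ij}$ are $X_i$, $X_j$ and $Y_{ij}$. Hence the bags
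\[
 \{X_1,\ldots,X_r,Y_{ij},R_{ij}\}\qquad(1\le i\le j\le r),
\]
in any order, form a path decomposition of width $r+1$. Keeping only one vertex of each type gives a subgraph of this graph. We have shown the following.

\begin{lemma}\label{lem:formula}
For all $r,b\ge1$, the formula $F_{r,b}$ has
\begin{itemize}
\item exactly $2^{rb}$ models, which are isolated and form a Sidon set,
\item size at most $4br^22^{4b}$, and
\item modular pathwidth at most $r+1$ and neighborhood diversity at most $r^2+2r$.
\end{itemize}
\end{lemma}

\section{Completing the Proof}\label{sct:complete}

\begin{proof}[Proof of Theorems~\ref{thm:pw} and~\ref{thm:nd}]
Fix $r\ge1$ and let $b:=\lceil\log(n)/5\rceil$. By Lemma~\ref{lem:formula}, the size of $F_{r,b}$ is at most $64br^2n^{4/5}$, which is below $n/2$ for large $n$. By Theorem~\ref{thm:sidon}, each of its DNNFs has size at least
\[
 2^{rb}\ge n^{r/5}.
\]
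For Theorem~\ref{thm:pw} with $k\ge2$, take $r:=k-1$. For Theorem~\ref{thm:nd} with $k\ge3$, take $r:=\lfloor\sqrt{k+1}\rfloor-1$. In both cases the relevant width is at most $k$, and routine padding makes it exactly $k$ (Appendix~\ref{app:padding}).

For the one remaining value of $k$ in each theorem, take a single clause on $n$ variables. It has modular pathwidth $1$ and neighborhood diversity $2$, and it needs $n$ wires because it depends on all its variables.
\end{proof}

\section{A Connection to Expanders}\label{sct:expander}

The square root in Theorem~\ref{thm:nd} arises because the table has quadratically many entries. This section, which is not needed for the proof above, shows that the entries along the edges of an expander are enough.

\begin{theorem}\label{thm:tight}
Let $k\ge2$ and let $n$ be sufficiently large. Some CNF formula of size at most $n$ and neighborhood diversity $k$ has only DNNFs of size $n^{\Omega(k)}$.
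\end{theorem}
\begin{proof}
By Theorem~\ref{thm:nd} we may assume $k\ge67$. Let $r:=\lfloor k/67\rfloor$ and $b:=\lceil\log(n)/5\rceil$. Draw $32r$ pairs from $[r]^2$ uniformly and independently. Given $I,J\subseteq[r]$ of size at least $r/4$, the probability that no pair lies in $I\times J$ is at most $(15/16)^{32r}\le e^{-2r}<4^{-r}$. So some choice of pairs meets all such products. Take these pairs as edges and add a loop at each vertex. This gives a graph $G$ on $[r]$ with at most $33r$ edges.

Obtain $F$ from $F_{r,b}$ by keeping $Y_{ij}$ and $R_{ij}$ only for the edges $ij$ of $G$. Then $F$ has size at most $n/2$ and neighborhood diversity at most $67r\le k$. Its set $M$ of models still has $2^{rb}$ elements, and the loops keep them isolated.

For a set $A$ of vectors, let $I(A)$ be the set of those $i\in[r]$ for which the $X_i$-coordinate is not constant on $A$. Call $A$ \emph{narrow} if $|I(A)|<r/4$. We have $I(A+B)\subseteq I(A)\cup I(B)$, and a model is determined by its $X$-part. So a subset of $M$ that is a sum of at most three narrow sets has at most $2^{3rb/4}$ elements.

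In place of the Sidon property we use the following fact: \emph{if $C+S\subseteq M$, then $C$ or $S$ is narrow.} Otherwise $G$ has an edge $ij$ with $i\in I(S)$ and $j\in I(C)$. Choose $s,s'\in S$ that differ at $X_i$ and $c,c'\in C$ that differ at $X_j$. The models $c+s$, $c+s'$, $c'+s$, $c'+s'$ have $X$-parts $u$, $u+\delta$, $u+\varepsilon$, $u+\delta+\varepsilon$ with $\delta_i\varepsilon_j\ne0$. The outer two of these models have the same sum as the inner two. In the coordinates $Y_{ii}$ and $Y_{ij}$ this says
\[
 2\delta_i\varepsilon_i=0\qquad\text{and}\qquad\delta_i\varepsilon_j+\delta_j\varepsilon_i=0.
\]
So $\varepsilon_i=0$ and then $\delta_i\varepsilon_j=0$, a contradiction.

Now take a DNNF for $F$ with $t$ wires. Splitting gates gives one of fan-in at most two with at most $2t$ wires, for which we define $S_g$ and $C_g$ as in Section~\ref{sct:statement}. Given $p\in M$, let $g$ be the first gate through which $p$ passes and for which $S_g$ is not narrow. The output gate qualifies and input gates do not. By the fact above, $C_g$ is narrow. If $g$ is an $\land$-gate, the sets of its children are narrow by ($\land$), so $p$ lies in the sum $C_g+S_g$ of at most three narrow sets. If $g$ is an $\lor$-gate, then ($\lor$) gives a child $h$ with $p\in C_g+S_h$ and $S_h$ narrow.

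We have covered $M$ by subsets of size at most $2^{3rb/4}$, using at most one for each $\land$-gate and one for each wire entering an $\lor$-gate. Hence $2t\ge2^{rb/4}\ge n^{r/20}$. Padding as in Appendix~\ref{app:padding} finishes the proof.
\end{proof}

Neighborhood diversity $k$ implies cliquewidth at most $k+1$~\cite{Lampis10}. By the upper bound of~\cite{BovaCMS15}, Theorem~\ref{thm:tight} is therefore optimal up to the constant in the exponent.

\section{Conclusion}

Both lower bounds of~\cite{Mengel16} follow from the fact that a DNNF for the multiplication table needs one wire per model. A sparse version of the table also closes the gap between $n^{\Omega(\sqrt k)}$ and $n^{O(k)}$ for neighborhood diversity. We have not tried to optimize the constants in the exponents, and it would be interesting to know their true values.

\begin{thebibliography}{99}

\bibitem{ArenasBLV26}
M.~Arenas, O.~Broadrick, V.~Liew, and G.~Van den Broeck.
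\newblock d-DNNF is not polynomially closed under negation.
\newblock arXiv:2612.32138, 2026.

\bibitem{BerkholzV25}
C.~Berkholz and H.~Vinall-Smeeth.
\newblock Factorised representations of join queries: Tight bounds and a new dichotomy.
\newblock arXiv:2503.20438, 2025.

\bibitem{BovaCMS14}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
\newblock A strongly exponential separation of DNNFs from CNF formulas.
\newblock arXiv:1411.1995, 2014.

\bibitem{BovaCMS15}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
\newblock On compiling CNFs into structured deterministic DNNFs.
\newblock In \emph{SAT}, 2015.

\bibitem{BovaCMS16}
S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky.
\newblock Knowledge compilation meets communication complexity.
\newblock In \emph{IJCAI}, 2016.

\bibitem{Darwiche01}
A.~Darwiche.
\newblock Decomposable negation normal form.
\newblock \emph{J. ACM}, 48(4), 2001.

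\bibitem{DurisHJSS04}
P.~\v{D}uri\v{s}, J.~Hromkovi\v{c}, S.~Jukna, M.~Sauerhoff, and G.~Schnitger.
\newblock On multi-partition communication complexity.
\newblock \emph{Inf. Comput.}, 194(1), 2004.

\bibitem{ErdosT41}
P.~Erd\H{o}s and P.~Tur\'an.
\newblock On a problem of Sidon in additive number theory, and on some related problems.
\newblock \emph{J. London Math. Soc.}, 16, 1941.

\bibitem{GashkovS12}
S.~B. Gashkov and I.~S. Sergeev.
\newblock A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials.
\newblock \emph{Sb. Math.}, 203(10):1411--1447, 2012.

\bibitem{Jukna15}
S.~Jukna.
\newblock Lower bounds for tropical circuits and dynamic programs.
\newblock arXiv:1406.3065, 2014.

\bibitem{Jukna17}
S.~Jukna.
\newblock Minkowski complexity of sets: An easy lower bound.
\newblock \emph{Amer. Math. Monthly}, 124, 2017.

\bibitem{Lampis10}
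M.~Lampis.
\newblock Algorithmic meta-theorems for restrictions of treewidth.
\newblock In \emph{ESA}, 2010.

\bibitem{Mengel16}
S.~Mengel.
\newblock Parameterized compilation lower bounds for restricted CNF-formulas.
\newblock arXiv:1604.06715, 2016.

\bibitem{MengelW20}
S.~Mengel and R.~Wallon.
\newblock Graph width measures for CNF-encodings with auxiliary variables.
\newblock arXiv:1905.05290, 2019.

\bibitem{Schnorr76}
C.~P. Schnorr.
\newblock A lower bound on the number of additions in monotone computations.
\newblock \emph{Theor. Comput. Sci.}, 2(3), 1976.

\end{thebibliography}

\appendix
\section{Padding to width exactly $k$}\label{app:padding}

To raise a width from at most $k$ to exactly $k$, we conjoin a satisfiable formula $H$ on fresh variables whose size is bounded in terms of $k$. The total size stays below $n$ for large $n$. The lower bound is preserved, since substituting a model of $H$ into a DNNF for the conjunction gives a DNNF of the same size for the original formula.

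For neighborhood diversity, let $H$ consist of the required number of unit clauses on distinct variables. Each adds an isolated edge to the incidence graph, and hence exactly one type.

For modular pathwidth, it suffices that $H$ has modular pathwidth exactly $k$. If $k=2$, take the three positive clauses of length two on three variables, whose incidence graph is a $6$-cycle. If $k\ge3$, take all nonempty positive clauses on $k$ variables. The bags consisting of all variables and one clause show that the pathwidth is at most $k$. The variables, the clauses of length two and the clause of length $k$ form a subdivision of $K_{k+1}$, so it is at least $k$. In both cases no two vertices have the same type, so pathwidth and modular pathwidth agree.

\end{document}
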